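# Hidden Concavity of Rent-to-Own Buyout Pricing for Myopic Renters with Log-Concave Autoregressive Valuations

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A rent-to-own (RTO) firm posts a path of prices at which its renter may buy the rented item. The existing method for optimizing this path assumes that valuations are independent across periods. We study myopic renters whose valuations persist, following a first-order autoregression with coefficients in $[0,1]$ and independent log-concave shocks. The state of the firm's dynamic program is then an entire distribution. **Methodology/results:** We prove that buyout revenue is concave in the distribution of the buyout date, and that price caps are convex constraints in the same variables. None of log-concavity, the Markov property and myopia can be dropped. The remaining results assume smooth positive shock densities, a positive return probability, and price caps without floors. For each value of inventory time, the pricing problem has exactly one local optimum. An algorithm that only raises prices comes within $\varepsilon$ of the optimal profit in polynomially many passes of one-dimensional integration. **Managerial implications:** Under the independence approximation for multiple inventory slots, every optimal price of a profitable product is nondecreasing in inventory. If valuations are stationary and a slot earns at most the rental fee, optimal prices never rise during the agreement. If also the shocks are strictly log-concave, any positive autocorrelation keeps the first markdown bounded away from zero as the term grows, while the average markdown vanishes. The optimal path for a long agreement is then not concave: like industry paths, it opens with a comparatively steep drop.

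*Key words:* rent-to-own, persistent valuations, hidden concavity, total positivity, price path and inventory optimization

---

## 1. Introduction

An RTO renter pays a periodic fee, may return the item at any time, and owns it once he has paid for the full term. In the meantime he receives a buyout offer in every period. Armaghan, Çakanyıldırım, Frazelle and Rajamani (henceforth ACFR) formulate the problem of choosing these offers. They note that profit is not concave in prices, and they solve the problem with a one-dimensional dynamic program. They recommend small markdowns early in the agreement and large ones late, which reverses industry practice.

ACFR draw the renter's valuation independently in each period. A renter who has refused ten offers is then as likely to accept the eleventh as one who has received none. Yet a household's attachment to its refrigerator is unlikely to be redrawn every week. When valuations persist, each offer removes the keenest renters and changes the demand curve for all later offers. The firm must track the whole valuation distribution of those who remain, and the one-dimensional program is no longer available.

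This raises three questions: (i) can the optimal path still be found? (ii) how does it respond to inventory? (iii) does the advice against early markdowns survive? We answer them for myopic renters with autoregressive valuations and log-concave shocks. This class ranges from independent to perfectly persistent valuations. It includes random walks and stationary Gaussian Markov processes with nonnegative autocorrelation.

**Related Literature:** Price paths for myopic buyers are well understood at two extremes. With independent valuations, a scalar continuation value supports backward induction, as in sequential posted pricing and in ACFR. With a constant valuation, the lowest price a buyer has refused summarizes what is known about him (Lazear 1986, Besanko and Winston 1990, Lobel 2020). Neither reduction applies in between.

The closest work on the intermediate case is Araman and Fayad (2021). Their customers have randomly changing valuations and buy as soon as the price is acceptable. They study cyclic policies for a stream of arrivals. Penumatsa and Udwani (2026) study algorithms for sequential pricing with deadlines and correlated buyers, and Chawla et al. (2014) analyze simple schemes for a buyer whose value evolves with use. Kruse and Strack (2015) and Garrett (2016) treat forward-looking agents with changing values. We know of no earlier concavity theorem for price paths under autoregressive valuations.

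Several of our tools are borrowed. Optimizing over quantities instead of prices is standard (Bulow and Roberts 1989, Li and Huh 2011), and ACFR use survival probabilities as variables in a special case. Recovering thresholds from the law of a stopping time is the inverse first-passage problem (Anulova 1980). Our recursion (13) is a discrete-time form of its representation in Ekström and Janson (2016). We also use total positivity (Karlin 1968), preservation of log-concavity (Prékopa 1973), monotone iteration in the style of Topkis (1998), and the scalar reduction of Dinkelbach (1967).

**Approach and Contributions:** Our main result, Theorem 1, says that a lottery over two price paths can be replaced by one path with the same distribution of buyout dates and at least as much revenue. Revenue is therefore concave in that distribution, although prices have no closed form as functions of it.

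The proof starts from the observation that every path is a stationary point of profit for some artificial vector of costs. At a stationary point, total positivity makes the off-diagonal entries of the Hessian nonnegative, and log-concavity makes its row sums negative. Such a matrix is negative definite. The artificial costs are linear in the buyout probabilities, so the conclusion transfers to revenue at every point.

The same sign pattern identifies the optimum as the highest path at which no small price cut pays. This characterization gives an algorithm. It also proves that prices rise with inventory, which ACFR observe numerically, and it shows that persistence creates an early markdown.

We describe the model in §2 and state the concavity theorem and its limits in §3. The algorithm is in §4, inventory in §5, and the shape of the path in §6. We conclude in §7. All proofs are in the Appendix.

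## 2. RTO Agreements with Persistent Valuations

We keep the agreement of ACFR. The term is $T\ge3$, the rental fee is $s>0$, and replacing a sold item costs $c>s$. The first fee is paid at initiation. In each later period the renter sustains the agreement with probability $\rho\in(0,1]$, independently of everything else, and otherwise returns the item.

Let $n=T-2$. In period $t\in[1:n]$, a renter who sustains the agreement buys the item if his valuation $V_t$ is at least the price $p_t$. Otherwise he pays $s$. In period $n+1$, a final payment of $s$ transfers ownership. Our period $t$ is rental state $T-t$ in ACFR. We change only the valuations.

**Assumption 1.** $V_1=\xi_1$ and $V_t=a_tV_{t-1}+\xi_t$ for $t\ge2$, where $a_t\in[0,1]$ and the shocks $\xi_t$ are independent. Each $\xi_t$ has a log-concave density $f_t$, except that it may be a constant if $t\geq 2$ and $a_t>0$.

We set $a_1=0$. The shocks need not be centered or identically distributed. We call them *smooth* if every $f_t$ is positive on $\mathbb R$ and has a bounded continuous derivative. Normal, logistic and Gumbel shocks are smooth. Exponential and uniform shocks satisfy Assumption 1 but are not smooth.

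For a path $\boldsymbol p\in\mathbb R^n$, let $\tau$ be the first $t$ with $V_t\ge p_t$, with $\tau=\infty$ if there is none. Put $q_t=\mathrm P(\tau=t)$ and $S_t=\mathrm P(\tau>t)$. A buyout occurs in period $t$ with probability $\rho^tq_t$, so the expected *buyout revenue* is
$$Y(\boldsymbol p)=\sum_{t=1}^n\rho^tq_t(\boldsymbol p)\,p_t .$$

Let $\ell_t=\sum_{i=0}^{n-t}\rho^i$, so that $\ell_{n+1}=0$ and $\ell_t=1+\rho\ell_{t+1}$. Compared with never buying out, a buyout in period $t$ shortens the expected rental by $\ell_t$. It forgoes expected fees $s(1+\rho\ell_t)$ and adds expected replacement cost $c(1-\rho)\ell_t$. With $\kappa=\rho s+(1-\rho)c\geq s$, the expected profit and duration of an agreement are therefore
$$R^a(\boldsymbol p)=s-c+\kappa\ell_0+\sum_t\rho^tq_t(p_t-s-\kappa\ell_t),\qquad \ell(\boldsymbol p)=\ell_0-\sum_t\rho^tq_t\ell_t=\sum_{t=0}^n\rho^tS_t. \tag{1}$$
An inventory slot that initiates an agreement with probability $\alpha$ when idle earns the profit rate $R^a/(\ell+1/\alpha)$, by the renewal reward theorem.

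A path is *feasible* if no price exceeds the remaining rent, that is, $p_t\le\bar p_t:=(T-t)s$. ACFR also impose the floor $p_t\ge s$. We omit the floor and show in Proposition 4 when it is slack.

If each period of rental is charged a *slot value* $g$, the firm maximizes $R^a-g\ell$. Up to a constant, this is the *inner pricing problem*
$$\max_{\boldsymbol p\le\bar{\boldsymbol p}}\ \Pi(\boldsymbol p;\boldsymbol z):=\sum_t\rho^tq_t(\boldsymbol p)(p_t-z_t) \tag{2}$$
with opportunity costs $z_t(g)=s+(\kappa-g)\ell_t$. We study (2) for arbitrary $\boldsymbol z\in\mathbb R^n$ and determine $g$ in §5.

## 3. Hidden Concavity of the RTO Buyout Pricing Problem

We write $\vee$ for the componentwise maximum.

**THEOREM 1 (Hidden Concavity).** *Suppose that renters are myopic and Assumption 1 holds.*

*(i) For any paths $\boldsymbol p,\tilde{\boldsymbol p}$ and any $\lambda\in[0,1]$, there is a path $\boldsymbol p^\lambda\le\boldsymbol p\vee\tilde{\boldsymbol p}$ with*
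$$\boldsymbol q(\boldsymbol p^\lambda)=(1-\lambda)\boldsymbol q(\boldsymbol p)+\lambda\boldsymbol q(\tilde{\boldsymbol p})\quad\text{and}\quad Y(\boldsymbol p^\lambda)\ge(1-\lambda)Y(\boldsymbol p)+\lambda Y(\tilde{\boldsymbol p}).$$

*(ii) If the shocks are smooth, then $\boldsymbol p\mapsto\boldsymbol q$ is a $C^2$ diffeomorphism from $\mathbb R^n$ onto $\{\boldsymbol q>0:\sum_tq_t<1\}$. If also $\rho<1$, then buyout revenue, as a function of $\boldsymbol q$, has a negative definite Hessian everywhere.*

Apart from $Y$, every term in (1) and (2) is affine in $\boldsymbol q$. Moreover, $\boldsymbol p^\lambda$ is feasible whenever $\boldsymbol p$ and $\tilde{\boldsymbol p}$ are. Hence (2) maximizes a concave function over a convex set of buyout distributions. The theorem involves neither the fee nor the replacement cost. It therefore also applies to markdown pricing for myopic customers with discount factor $\rho$.

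One consequence concerns utilization. Let $\hat R(\ell)$ be the supremum of $R^a$ over feasible paths with expected duration $\ell$. It is concave by Theorem 1. The best profit rate of a slot with idleness $\gamma$ is $\alpha\gamma\hat R\big((1-\gamma)/(\alpha\gamma)\big)$. This is a perspective of $\hat R$, so it is concave in $\gamma$. ACFR observe such concavity in a numerical example.

Two lemmas drive the proof. Both assume smooth shocks. Let $\mu_t$ be the density of $V_t$ on the event $\{\tau\ge t\}$, and let $\eta_t$ be its inverse hazard rate at the posted price:
$$\mu_1=f_1,\qquad \mu_{t+1}(v)=\int_{-\infty}^{p_t}\mu_t(w)f_{t+1}(v-a_{t+1}w)\,dw,\qquad \eta_t=\frac{\int_{p_t}^\infty\mu_t(v)\,dv}{\mu_t(p_t)}. \tag{3}$$
The numerator of $\eta_t$ is $q_t$. We write $\mu\preceq\nu$ for the likelihood ratio order, meaning that $\mu(v)\nu(w)\le\mu(w)\nu(v)$ whenever $w<v$.

**LEMMA 1.** *Let $\tilde\eta_t$ be computed from (3) with a path $\tilde{\boldsymbol p}$ and a positive, integrable, log-concave initial function $\tilde f_1$. Suppose that, for some $\varepsilon\ge0$, we have $\tilde f_1(\cdot+\varepsilon)\preceq f_1$, $\tilde{\boldsymbol p}\le\boldsymbol p+\varepsilon\boldsymbol 1$ and $\tilde p_t=p_t+\varepsilon$. Then $\tilde\eta_t\le\eta_t$. In particular, with $\partial_j=\partial/\partial p_j$,*
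$$\partial_j\eta_t\ge0\ \text{ for }j<t,\qquad \sum_j\partial_j\eta_t\le0. \tag{4}$$

A higher past price leaves keener renters in the pool and makes current demand less sensitive to price. Raising all prices together has the opposite effect.

Next, let $W_t(v)$ be the expected margin from a renter who reaches offer $t$ with valuation $v$. Let $C_t(v)$ be the expected margin if he refuses it. Then $C_n=0$ and
$$W_t(v)=\begin{cases}p_t-z_t,&v\ge p_t,\\ C_t(v),&v<p_t,\end{cases}\qquad C_{t-1}(v)=\rho\,\mathbb E\,W_t(a_tv+\xi_t). \tag{5}$$
Define
$$J_t=p_t-z_t-C_t(p_t),\qquad \Gamma_t=\eta_t-J_t. \tag{6}$$
Here $J_t$ is what the firm loses when the marginal renter refuses. By the Markov property, it does not depend on earlier prices. Conversely, $\eta_t$ does not depend on later prices.

**LEMMA 2.** *For every $\boldsymbol z$, the function $\Pi(\cdot\,;\boldsymbol z)$ is $C^2$ and has the following properties.*

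*(i) $\partial_t\Pi=\rho^t\mu_t(p_t)\Gamma_t$.*

*(ii) If $j<t$ and $\Gamma_t\ge0$, then $\partial_j\partial_t\Pi\ge0$.*

*(iii) If $\Gamma_1=\dots=\Gamma_n=0$, then $\sum_j\partial_j\partial_t\Pi\le-(1-\rho)\rho^t\mu_t(p_t)$ for every $t$.*

The next result shows that each of the three main hypotheses of Theorem 1 is needed.

**PROPOSITION 1 (Limits of Concavity).** *Let $\rho=1$.*

*(i) Let $V_t=V_1$ for all $t$, where $V_1$ has a positive $C^2$ density. The conclusion of Theorem 1(i) holds for every $n$ if and only if this density is log-concave.*

*(ii) The conclusion can fail for $n=3$ when valuations are jointly log-concave but not Markov.*

*(iii) The conclusion can fail for $n=2$ when valuations are independent and uniform but the renter is forward-looking.*

## 4. Ascending Price Algorithm for the Inner Pricing Problem

From here on, **Assumption 1 holds, the shocks are smooth, and $\rho<1$**. We call a feasible path *underpriced* if $\Gamma_t\ge0$ for every $t$. By Lemma 2(i), this means that no price cut raises profit to first order.

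**PROPOSITION 2 (Characterization of the Optimal Path).** *For every $\boldsymbol z$, problem (2) has a unique solution $\boldsymbol p^*(\boldsymbol z)$. It is the only feasible path satisfying*
$$p_t\le z_t+C_t(p_t)+\eta_t\quad\text{for all }t,\quad\text{with equality whenever }p_t<\bar p_t, \tag{7}$$
*and hence the only local maximizer. It is also the componentwise largest underpriced path.*

Unless capped, each price is the sum of the opportunity cost, the value of keeping the marginal renter, and a monopoly markup for the remaining pool.

The characterization suggests starting low and raising prices. The path $\boldsymbol z-b\boldsymbol 1$ is underpriced for every sufficiently large $b$. Fix any underpriced path $\boldsymbol p^0$, and choose constants such that, for all $t$,
$$M\ge\max\{|p^0_t-z_t|,\,|\bar p_t-z_t|\},\qquad K\ge\max\big\{2\|f_t\|_\infty,\ (\ln f_t)'(p^0_t-a_t\bar p_{t-1})\big\}.$$
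Let $L=2+4KM$.

> **Ascending Price algorithm.** Given $\varepsilon\in(0,M]$, set $\delta=\varepsilon/n$ and $\boldsymbol p=\boldsymbol p^0$.
> 1. Compute $\Gamma_1,\dots,\Gamma_n$ by one forward pass (3) and one backward pass (5).
> 2. If some $t$ has $\Gamma_t>\delta$ and $p_t<\bar p_t$, replace that $p_t$ by $\min\{p_t+\delta/L,\bar p_t\}$ and return to step 1. Otherwise, stop.

**PROPOSITION 3 (Convergence).** *The algorithm stops after at most $n+2n^2ML/\varepsilon$ price increases. Its output $\boldsymbol p$ satisfies $\boldsymbol p\le\boldsymbol p^*(\boldsymbol z)$ and $\Pi(\boldsymbol p;\boldsymbol z)\ge\Pi(\boldsymbol p^*(\boldsymbol z);\boldsymbol z)-\varepsilon$.*

Each pass consists of $O(n)$ one-dimensional convolutions and integrals, which we treat as exact. For normal shocks, $K$ is polynomially bounded in the price bounds, the shock means and the reciprocal standard deviations. The algorithm never searches over distributions.

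## 5. Joint Buyout Pricing and Inventory Optimization

Now let the firm hold $I$ slots. Demand for new rentals in each period is an independent copy of a nonnegative integer random variable $D$ with $\mathrm P(D\ge1)>0$.

We adopt the *independence approximation* of ACFR, which treats slots as idle independently with a common probability $\gamma$. Agreements then start at the rate $m_I(\gamma)=\mathbb E\min\{D,\mathrm{Bin}(I,\gamma)\}$. Their consistency condition becomes
$$\ell\,m_I(\gamma)=I(1-\gamma), \tag{8}$$
which has a unique solution $\gamma_I(\ell)\in(0,1)$. Before holding costs, the firm solves
$$\max_{\boldsymbol p\le\bar{\boldsymbol p}}\ m_I\big(\gamma_I(\ell(\boldsymbol p))\big)\,R^a(\boldsymbol p). \tag{9}$$
For $I=1$, this is the exact single-slot problem with $\alpha=\mathrm P(D\ge1)$.

Write $\boldsymbol p^*(g)$ for $\boldsymbol p^*(\boldsymbol z(g))$, and define
$$\Phi(g)=\max_{\boldsymbol p\le\bar{\boldsymbol p}}\{R^a-g\ell\},\qquad \omega_I(g)=\mathrm P\big(\mathrm{Bin}(I-1,\gamma)<D\big)\ \text{ at }\gamma=\gamma_I\big(\ell(\boldsymbol p^*(g))\big).$$

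**PROPOSITION 4 (Prices and Inventory).** *Suppose that some feasible path has $R^a>0$.*

*(i) The equation $g=\omega_I(g)\Phi(g)$ has a unique positive solution $g_I$, and $\boldsymbol p^*(g_I)$ is the unique solution of (9).*

*(ii) Every optimal price is nondecreasing in $I$. For $I=1$, every optimal price is nonincreasing in $\alpha$.*

*(iii) The value $g_I$ is at most the optimal profit rate per slot. If $g_I\le\kappa$, and in particular if a slot earns at most $s$ per period, then every optimal price is at least $s$.*

Thus one family of paths, indexed by the slot value, serves all inventory levels and all demand distributions. The firm can find $g_I$ by bisection and then compare inventory levels net of holding costs. In discrete time, ACFR prove monotonicity in $\alpha$ for a single offer with exponential valuations. Part (ii) covers every term and every degree of persistence, for smooth shocks.

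## 6. Shape of the Optimal Price Path

We call the valuations *homogeneous and nonincreasing* if $a_t=a$ and $f_t=f$ for $t\ge2$, and the unconditional density of $V_2$ is $\preceq f_1$. Stationary autoregressions qualify. So do Gaussian ones that have the stationary variance and start above their long-run mean.

**PROPOSITION 5 (Persistence and the First Markdown).** *Fix $s,c,\rho$ and homogeneous nonincreasing valuations. Let $\boldsymbol p=\boldsymbol p^*(g)$ with $g\in[0,\kappa]$. The constants below do not depend on $T$ or $g$.*

*(i) There is a constant $B$ such that $B\ge p_1\ge\dots\ge p_n\ge s$.*

*(ii) If $a=0$ and $f=f_1$, then $p_1-p_2=O(\rho^T)$.*

*(iii) If $a>0$ and $f$ is strictly log-concave, there is $\delta_0>0$ such that $p_1-p_2\ge\delta_0$ for all sufficiently large $T$. Consequently, the optimal path is not concave in $t$ when $T$ is sufficiently large.*

By Proposition 4, these conclusions apply to the solution of (9) whenever a slot earns a positive amount no larger than the rental fee.

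With independent and identically distributed valuations, only the approaching end of the term moves prices, so a long agreement starts almost flat. With persistence, a refusal is evidence of a low valuation, and the firm responds at once. The first markdown then exceeds the average markdown by a factor of order $T$. An early price drop is therefore not in itself a sign of mispricing. We do not claim that the whole path is convex or that the industry's formula is optimal.

## 7. Conclusion

For myopic renters with log-concave autoregressive valuations, persistence removes the scalar state of the buyout pricing problem but leaves the problem concave in the distribution of buyout dates. With smooth shocks and possible returns, the optimum is unique and can be approached by raising one price at a time. Persistence also changes the early part of the optimal path, so a firm should estimate it before abandoning early markdowns.

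Several cases remain open. Our theorem does not cover valuations that add a permanent renter effect to transitory noise, since these are generally not Markov. It also leaves out binding price floors and the exact multi-slot system. For forward-looking renters, Proposition 1 shows that a different idea is needed.

## References

Anulova SV (1980) On Markov stopping times with a given distribution for a Wiener process. *Theory of Probability and Its Applications* 25(2):362–366.

Araman VF, Fayad B (2021) Intertemporal price discrimination with time-varying valuations. *Operations Research* 69(1):245–265.

Armaghan M, Çakanyıldırım M, Frazelle AE, Rajamani D. Buyout price optimization in the rent-to-own business. Manuscript, The University of Texas at Dallas.

Besanko D, Winston WL (1990) Optimal price skimming by a monopolist facing rational consumers. *Management Science* 36(5):555–567.

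Bulow J, Roberts J (1989) The simple economics of optimal auctions. *Journal of Political Economy* 97(5):1060–1090.

Chawla S, Devanur NR, Karlin A, Sivan B (2014) How to sell an app: Pay-per-play or buy-it-now? arXiv:1411.1381.

Dinkelbach W (1967) On nonlinear fractional programming. *Management Science* 13(7):492–498.

Ekström E, Janson S (2016) The inverse first-passage problem and optimal stopping. *Annals of Applied Probability* 26(5):3154–3177.

Garrett DF (2016) Intertemporal price discrimination: Dynamic arrivals and changing values. *American Economic Review* 106(11):3275–3299.

Karlin S (1968) *Total Positivity* (Stanford University Press).

Kruse T, Strack P (2015) Optimal stopping with private information. *Journal of Economic Theory* 159:702–727.

Lazear EP (1986) Retail pricing and clearance sales. *American Economic Review* 76(1):14–32.

Li H, Huh WT (2011) Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* 13(4):549–563.

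Lobel I (2020) Dynamic pricing with heterogeneous patience levels. *Operations Research* 68(4):1038–1046.

Penumatsa S, Udwani R (2026) Sequential pricing with deadlines and correlated buyers. arXiv:2607.04027.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34:335–343.

Topkis DM (1998) *Supermodularity and Complementarity* (Princeton University Press).

## Appendix: Proofs

**Proof of Lemma 1:** We use three facts about the order $\preceq$.

(a) If $\mu\preceq\nu$ and $x\le y\le\infty$, then $\mu\mathbb 1_{(-\infty,x)}\preceq\nu\mathbb 1_{(-\infty,y)}$. This follows from the definition.

(b) Let $f$ be log-concave and $a\ge0$. The kernel $k(w,v)=f(v-aw)$ satisfies
$$k(w,v)k(w',v')\ge k(w,v')k(w',v)\qquad\text{for }w<w',\ v<v'. \tag{10}$$
It follows that the map $\mathcal K\mu(v)=\int\mu(w)k(w,v)\,dw$ preserves $\preceq$. Indeed, for $v<v'$ the difference $\mathcal K\mu(v)\mathcal K\nu(v')-\mathcal K\mu(v')\mathcal K\nu(v)$ equals
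$$\iint_{w<w'}\big[\mu(w)\nu(w')-\mu(w')\nu(w)\big]\big[k(w,v)k(w',v')-k(w,v')k(w',v)\big]\,dw\,dw'.$$

(c) Marginals of log-concave functions are log-concave (Prékopa 1973). Hence every $\mu_j$ and $\tilde\mu_j$ is log-concave, and each is positive. In particular, $\tilde\mu_j(\cdot+b)\preceq\tilde\mu_j(\cdot+b')$ for $b\ge b'$.

We show by induction that $\tilde\mu_j(\cdot+\varepsilon)\preceq\mu_j$. The case $j=1$ is assumed. Given the relation for $j$, truncate its two sides at $\tilde p_j-\varepsilon\le p_j$ and at $p_j$, respectively, and apply the kernel of period $j+1$. By (a), (b) and a change of variable,
$$\tilde\mu_{j+1}(\cdot+a_{j+1}\varepsilon)\preceq\mu_{j+1}.$$
Since $a_{j+1}\le1$, fact (c) and transitivity complete the induction. Therefore
$$\tilde\eta_t=\int_{p_t}^\infty\frac{\tilde\mu_t(v+\varepsilon)}{\tilde\mu_t(p_t+\varepsilon)}\,dv\le\int_{p_t}^\infty\frac{\mu_t(v)}{\mu_t(p_t)}\,dv=\eta_t.$$

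For (4), take $\tilde f_1=f_1$. The first inequality follows by setting $\varepsilon=0$ and lowering $p_j$. The second follows by setting $\tilde{\boldsymbol p}=\boldsymbol p+\varepsilon\boldsymbol 1$. The derivatives exist by the first paragraph of the next proof. □

**Proof of Lemma 2:** Each $f_t$ and $f_t'$ is bounded, continuous and integrable, with $\|f_t'\|_1=2\|f_t\|_\infty$ by unimodality. Differentiating under the integral sign shows that $\mu_j(v)$ and $\mathrm P(V_i<p_i\text{ for }j<i\le t\mid V_j=v)$ are $C^1$ in $(v,\boldsymbol p)$. For $j\le t$, the derivative $\partial_jS_t$ is the product of these two functions at $v=p_j$. Hence $S_t$, $q_t$ and $\Pi$ are $C^2$, and $\eta_t$ is $C^1$.

(i) We have
$$\Pi=\sum_{j<t}\rho^jq_j(p_j-z_j)+\rho^t\Big[(p_t-z_t)\int_{p_t}^\infty\mu_t(v)\,dv+\int_{-\infty}^{p_t}\mu_t(v)C_t(v)\,dv\Big].$$
The first sum and the functions $\mu_t$ and $C_t$ do not depend on $p_t$. Differentiation gives (i).

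(ii) Since $J_t$ does not depend on $p_j$,
$$\partial_j\partial_t\Pi=\rho^t\big[\mu_t(p_t)\,\partial_j\eta_t+\Gamma_t\,\partial_j\mu_t(p_t)\big].$$
The first term is nonnegative by (4). The second is nonnegative because, by (3), $\mu_t$ increases pointwise with $p_j$.

(iii) Suppose that all $\Gamma_t$ vanish.

CLAIM 1. *Every $W_t$ is nondecreasing.*

*Proof of Claim 1:* We use backward induction, starting from $C_n=0$. Suppose that $C_t$ is nondecreasing. Then $W_t$ is nondecreasing below $p_t$, jumps by $J_t=\eta_t>0$ at $p_t$, and is constant afterwards. Since $a_t\ge0$, the function $C_{t-1}$ is nondecreasing too. ◇

Let the superscript $\varepsilon\ge0$ refer to the path $\boldsymbol p+\varepsilon\boldsymbol 1$.

CLAIM 2. *$C_t^\varepsilon(v+\varepsilon)\le C_t(v)+\rho\varepsilon$ for all $t$ and $v$.*

*Proof of Claim 2:* This is clear for $t=n$. If it holds for $t$, then both cases of (5) give $W^\varepsilon_t(v+\varepsilon)\le W_t(v)+\varepsilon$. Using this, then $a_t\le1$ and Claim 1,
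$$C^\varepsilon_{t-1}(v+\varepsilon)\le\rho\,\mathbb E\,W_t\big(a_tv+\xi_t-(1-a_t)\varepsilon\big)+\rho\varepsilon\le C_{t-1}(v)+\rho\varepsilon.\quad\diamond$$

Claim 2 gives $J_t^\varepsilon\ge J_t+(1-\rho)\varepsilon$. Together with (4), this yields $\sum_j\partial_j\Gamma_t\le-(1-\rho)$. Now differentiate (i) in the direction $\boldsymbol 1$ and use $\Gamma_t=0$. □

**Proof of Theorem 1:** We prove (ii) first.

*Step 1: change of variables.* Given $p_1,\dots,p_{t-1}$, the probability $q_t$ decreases continuously and strictly from $S_{t-1}$ to $0$ as $p_t$ ranges over $\mathbb R$. So $\boldsymbol p\mapsto\boldsymbol q$ is a bijection onto the stated set. Its Jacobian $A$ is triangular with diagonal entries $-\mu_t(p_t)\ne0$. Hence it is a $C^2$ diffeomorphism. Define $\hat Y$ by $\hat Y(\boldsymbol q(\boldsymbol p))=Y(\boldsymbol p)$.

*Step 2: the Hessian.* Let $\rho<1$ and fix any path $\boldsymbol p$. The function $C_t$ involves only the costs $z_{t+1},\dots,z_n$. We can therefore define costs backward in time by
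$$z_t=p_t-C_t(p_t)-\eta_t .$$
For these costs all $\Gamma_t$ vanish at $\boldsymbol p$. Hold the costs fixed, and let $H$ be the Hessian of $\Pi(\cdot\,;\boldsymbol z)$ at $\boldsymbol p$. It is symmetric, so Lemma 2(ii) and (iii) give, for $\boldsymbol u\neq0$,
$$\boldsymbol u^\top H\boldsymbol u=\sum_t\Big(\sum_jH_{jt}\Big)u_t^2-\sum_{j<t}H_{jt}(u_j-u_t)^2<0. \tag{11}$$

Now $\Pi(\cdot\,;\boldsymbol z)$ is the composition of $\boldsymbol q(\cdot)$ with the function $\hat Y(\boldsymbol q)-\sum_t\rho^tz_tq_t$. The gradient of this function vanishes at $\boldsymbol q(\boldsymbol p)$, because $\nabla\Pi=0$ and $A$ is invertible. The chain rule thus gives
$$H=A^\top\,\nabla^2\hat Y(\boldsymbol q(\boldsymbol p))\,A. \tag{12}$$
By (11) and (12), $\nabla^2\hat Y$ is negative definite at $\boldsymbol q(\boldsymbol p)$. Since $\boldsymbol p$ was arbitrary, (ii) follows. The map $\boldsymbol q(\cdot)$ does not depend on $\rho$, so letting $\rho\uparrow1$ shows that $\hat Y$ is also concave for $\rho=1$.

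*Step 3: part (i) for smooth shocks.* Let $\boldsymbol p^\lambda$ be the path with the required buyout probabilities. The revenue inequality follows from Step 2. It remains to bound $\boldsymbol p^\lambda$.

Let $F_t(y)=\int_{-\infty}^y\mu_t(v)\,dv$, so that $F_t(p_t)=S_t$ and $\mathrm P(\tau>t,V_t<y)=\min\{F_t(y),S_t\}$. Then
$$F_{t+1}(y)=\begin{cases}\mathbb E\min\big\{F_t\big((y-\xi_{t+1})/a_{t+1}\big),\,S_t\big\},&a_{t+1}>0,\\ S_t\,\mathrm P(\xi_{t+1}<y),&a_{t+1}=0.\end{cases} \tag{13}$$
The right side is nondecreasing and concave in $(F_t,S_t)$. Also, $F_1$ is the same for all paths, and $S^\lambda_t=(1-\lambda)S_t+\lambda\tilde S_t$. By induction, $F_t^\lambda\ge(1-\lambda)F_t+\lambda\tilde F_t$. Hence
$$F^\lambda_t(p_t\vee\tilde p_t)\ge(1-\lambda)S_t+\lambda\tilde S_t=F_t^\lambda(p_t^\lambda).$$
Since $F^\lambda_t$ is strictly increasing, $p^\lambda_t\le p_t\vee\tilde p_t$.

*Step 4: general shocks.* Add an independent $N(0,\sigma^2)$ variable to each shock. The new shocks are smooth and log-concave. Let $\boldsymbol x^\sigma\le\boldsymbol p\vee\tilde{\boldsymbol p}$ be the path given by Step 3 in the perturbed model. Along some sequence $\sigma\downarrow0$, it converges to a limit $\boldsymbol x\in[-\infty,\infty)^n$.

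Each $V_t$ has no atoms, so the perturbed buyout probabilities of $\boldsymbol p$, $\tilde{\boldsymbol p}$ and $\boldsymbol x^\sigma$ converge to the unperturbed ones of $\boldsymbol p$, $\tilde{\boldsymbol p}$ and $\boldsymbol x$. Thus $\boldsymbol x$ has the required buyout probabilities. The lower limit of the revenues of $\boldsymbol x^\sigma$ is at least $(1-\lambda)Y(\boldsymbol p)+\lambda Y(\tilde{\boldsymbol p})$. If $\boldsymbol x$ is finite, we are done.

Otherwise, let $t$ be the first index with $x_t=-\infty$, so that $q_t(\boldsymbol x)=S_{t-1}(\boldsymbol x)$. If this number were positive, the revenues of $\boldsymbol x^\sigma$ would tend to $-\infty$, since all prices are bounded above. So it is zero. The revenue of $\boldsymbol x^\sigma$ from periods $t$ onward then has upper limit at most zero. Replacing $x_j$ by $p_j\vee\tilde p_j$ for all $j\ge t$ gives the required path. □

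**Proof of Proposition 1:** In each example below, the survival probabilities considered determine the prices uniquely. It suffices to show that revenue is not concave in them.

(i) Sufficiency is Theorem 1. For necessity, let $P$ be the quantile function of $V_1$ and put $h=1/P'=f_1\circ P$. Then $h''=\big((\ln f_1)''/f_1\big)\circ P$. If $f_1$ is not log-concave, $h''>0$ on some interval $[u_0,u_1]\subset(0,1)$.

Consider $C^2$ functions $\varphi$ on $[0,1]$ with $\varphi'<0$, $\varphi(0)=u_1$ and $\varphi(1)=u_0$. Take $n=k+1$ and $S_{1+i}=\varphi(i/k)$ for $i\in[0:k]$. The prices are $p_t=P(S_t)$. A Taylor expansion shows that the revenue $\sum_t(S_{t-1}-S_t)P(S_t)$ equals
$$(1-u_1)P(u_1)+\int_{u_0}^{u_1}P(u)\,du-\frac{E(\varphi)}{2k}+o(1/k),\qquad E(\varphi)=\int_0^1\frac{\varphi'^2}{h(\varphi)}.$$
Concavity for all $n$ would therefore make $E$ convex.

Fix a smooth $\chi$ that vanishes at $0$ and $1$ and equals $1$ on $[1/3,2/3]$. The second derivative of $E$ at $\varphi$ in the direction $h(\varphi)\chi$ is
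$$\int_0^1\big[2h(\varphi)\chi'^2-h''(\varphi)\varphi'^2\chi^2\big].$$
Let $\varphi$ complete half of its descent within a short subinterval of $[1/3,2/3]$. As this subinterval shrinks, the integral of the first term stays bounded and that of the second diverges. So $E$ is not convex.

(ii) Let $V_1=V_3$ be uniform on $[0,1]$, and let $V_2$ be independent and uniform on $[0,\varepsilon]$. Then $p_1=S_1$, $p_2=\varepsilon S_2/S_1$ and $p_3=S_1S_3/S_2$. On the plane $S_3=S_2/2$, revenue is $S_1-S_1^2+S_1S_2/4+O(\varepsilon)$. The limiting quadratic is indefinite, so concavity fails for small $\varepsilon$.

(iii) Let $V_1$ be uniform on $[0,\varepsilon]$ and $V_2$ uniform on $[0,1]$. A forward-looking renter who does not discount buys in period 1 exactly when $V_1-p_1\ge(1-p_2)^2/2$. Hence $p_2=1-q_2/S_1$ and $p_1=\varepsilon S_1-q_2^2/(2S_1^2)$. Revenue is $q_2-q_2^2/k(S_1)+O(\varepsilon)$, where $k(S)=2S^2/(1+S)$. The Hessian of $q_2^2/k(S_1)$ has determinant $-2q_2^2k''/k^3<0$, so concavity fails for small $\varepsilon$. □

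**Proof of Proposition 2:** We first show that a price can be raised without losing the underpriced property.

CLAIM 3. *Start from an underpriced path and raise one price $p_k$, staying within its cap. If $\Gamma_k\ge0$ throughout the increase, the resulting path is underpriced.*

*Proof of Claim 3:* For $t>k$, the term $J_t$ is unchanged and $\eta_t$ does not fall, by (4). For $t<k$, Lemma 2(ii) gives $\partial_k\partial_t\Pi\ge0$ throughout, so $\partial_t\Pi$ stays nonnegative. ◇

Underpriced paths exist. For large $b\geq 0$, the path $\boldsymbol z-b\boldsymbol 1$ is feasible and has $C_t\ge-b$, so $J_t\le0$.

Let $\boldsymbol y$ be any underpriced path. The underpriced paths above $\boldsymbol y$ form a nonempty compact set. Choose $\boldsymbol p$ in this set to maximize $\sum_tp_t$. If $p_k<\bar p_k$ and $\Gamma_k>0$, Claim 3 would allow a further increase. So $\boldsymbol p$ satisfies (7).

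Now let $\boldsymbol p$ be any feasible path satisfying (7), and let $\tilde{\boldsymbol p}\ne\boldsymbol p$ be feasible. By Theorem 1, the curve $\boldsymbol p^\lambda$ is feasible and differentiable, and $\Pi(\boldsymbol p^\lambda;\boldsymbol z)$ is strictly concave in $\lambda$. Its derivative at $\lambda=0$ is $\sum_t\partial_t\Pi\cdot dp^\lambda_t/d\lambda$. A term with $p_t<\bar p_t$ is zero. In every other term, the first factor is nonnegative and the second is nonpositive. Hence $\Pi(\tilde{\boldsymbol p};\boldsymbol z)<\Pi(\boldsymbol p;\boldsymbol z)$.

So exactly one feasible path satisfies (7). It is the unique optimum, it is underpriced, and it dominates every underpriced $\boldsymbol y$. By Lemma 2(i), every local maximizer satisfies (7). □

**Proof of Proposition 3:** Between $\boldsymbol p^0$ and $\bar{\boldsymbol p}$ we have $|W_t|\le M$, $|J_t|\le2M$ and $|C_t'|\le KM$. By (3), the ratio $\mu_t'(p_t)/\mu_t(p_t)$ is an average of $(\ln f_t)'(p_t-a_tw)$ over $w<p_{t-1}$; for $t=1$ it is $(\ln f_1)'(p_1)$. By log-concavity it is at most $K$.

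Whenever $\Gamma_t\le\delta$, we have $\eta_t\le3M$, and so
$$\partial_t\Gamma_t=-2-\eta_t\frac{\mu_t'(p_t)}{\mu_t(p_t)}+C_t'(p_t)\ge-L.$$
Starting from $\Gamma_t>\delta$, an increase of at most $\delta/L$ therefore keeps $\Gamma_t\ge0$. By Claim 3, every iterate is underpriced, and by Proposition 2 it lies below $\boldsymbol p^*(\boldsymbol z)$. Each price travels at most $2M$, so it is raised at most $1+2ML/\delta$ times. This gives the stated count.

Let $\boldsymbol p$ be the output. We lower the costs by a vector $\boldsymbol d$, chosen backward in time, so that each $\Gamma_t$ falls by exactly $\min\{\Gamma_t,\delta\}$. By (5) and (6), this requires $d_t$ to equal $\min\{\Gamma_t,\delta\}$ plus the resulting increase in $C_t(p_t)$. That increase lies between $0$ and $\max_{j>t}d_j$, and it is zero for $t=n$. Hence $0\le d_t\le n\delta=\varepsilon$.

By the stopping rule, $\boldsymbol p$ satisfies (7) for the costs $\boldsymbol z-\boldsymbol d$, so it is optimal for them. Therefore
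$$\Pi(\boldsymbol p^*(\boldsymbol z);\boldsymbol z)\le\Pi(\boldsymbol p^*(\boldsymbol z);\boldsymbol z-\boldsymbol d)\le\Pi(\boldsymbol p;\boldsymbol z-\boldsymbol d)\le\Pi(\boldsymbol p;\boldsymbol z)+\varepsilon.\qquad\square$$

**Proof of Proposition 4:** We begin with the dependence of prices on the slot value.

CLAIM 4. *The path $\boldsymbol p^*(g)$ is continuous and nonincreasing in $g$. If $g\le\kappa$, then $\boldsymbol p^*(g)\ge s\boldsymbol 1$.*

*Proof of Claim 4:* Lowering $g$ by $b>0$ raises $z_t$ by $b\ell_t$ and lowers $C_t$ by at most $b\rho\ell_{t+1}$. So it raises every $\Gamma_t$. The old optimum remains underpriced, and Proposition 2 gives monotonicity. Over a bounded range of $g$, the unique maximizers thus stay in a compact set, which gives continuity. At $g=\kappa$, the path $s\boldsymbol 1$ has zero margins, so it is underpriced. ◇

(i) Since $\ell\ge1$ and $\Phi(0)>0$, the continuous function $\Phi$ decreases strictly and vanishes at some $G>0$. By Claim 4, the duration $\ell(\boldsymbol p^*(g))$ is nonincreasing in $g$. By (8), the corresponding idleness is nondecreasing. So $\omega_I$ is positive, continuous and nonincreasing.

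It follows that $g-\omega_I(g)\Phi(g)$ increases strictly on $[0,G]$ from a negative to a positive value. It is positive beyond $G$. This gives a unique positive root $g_I$.

Write $\omega$ and $\Phi>0$ for the values at $g_I$, and use stars for the quantities of the path $\boldsymbol p^*(g_I)$. Any feasible path satisfies
$$R^a\le\Phi+g_I\ell=\Phi\,(1+\omega\ell),$$
with equality only for $\boldsymbol p^*(g_I)$. Let $\gamma$ and $m=m_I(\gamma)>0$ be the idleness and initiation rate of this path.

The derivative $m_I'(\gamma)=I\,\mathrm P(\mathrm{Bin}(I-1,\gamma)<D)$ is nonincreasing, so $m_I$ is concave. Together with (8), this gives
$$m\le m^*+I\omega(\gamma-\gamma^*)=m^*+\omega(\ell^*m^*-\ell m).$$
Consequently,
$$mR^a\le\Phi\,m(1+\omega\ell)\le\Phi\,m^*(1+\omega\ell^*)=m^*R^{a*},$$
with equality only for $\boldsymbol p^*(g_I)$.

(ii) We have
$$m_I(\gamma)/I=\gamma\,\mathbb E\min\big\{D/(1+\mathrm{Bin}(I-1,\gamma)),\,1\big\},$$
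which is nonincreasing in $I$. By (8), $\gamma_I(\ell)$ is nondecreasing in $I$. Hence $\omega_I(g)$ is nonincreasing in $I$, and so is $g_I$. For $I=1$, the equation is $g=\alpha\Phi(g)$, whose root increases with $\alpha$. Claim 4 gives both conclusions.

(iii) Concavity and $m_I(0)=0$ give $\omega\le m^*/(I\gamma^*)$. Using (8),
$$g_I=\frac{\omega R^{a*}}{1+\omega\ell^*}\le\frac{m^*R^{a*}}{I\gamma^*+m^*\ell^*}=\frac{m^*R^{a*}}{I}.$$
The rest follows from Claim 4 and $s\le\kappa$. □

**Proof of Proposition 5:** (i) We may assume $n\geq 2$ for the monotonicity statement. Define the feasible path $\boldsymbol y=(p_2,\dots,p_n,s)$. We show that it is underpriced.

By facts (a) and (b) in the proof of Lemma 1, the function $\mu_2$ under $\boldsymbol p$ is $\preceq$ the unconditional density of $V_2$. Hence $\mu_2\preceq f_1$. Lemma 1, applied with $\tilde f_1=\mu_2$, $\varepsilon=0$ and the path $\boldsymbol y$ on both sides, gives
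$$\eta_{t+1}(\boldsymbol p)\le\eta_t(\boldsymbol y)\qquad\text{for }t<n.$$

Put $z_{n+1}=s$, $W_{n+1}=0$ and $e_t=z_t-z_{t+1}=(\kappa-g)\rho^{n-t}\ge0$. Note that $e_t=\rho e_{t+1}$. Let a superscript $\boldsymbol y$ denote the functions (5) under $\boldsymbol y$. Since $W^{\boldsymbol y}_n\ge-e_n$, backward induction gives
$$C^{\boldsymbol y}_t\ge C_{t+1}-e_t\quad\text{and}\quad W^{\boldsymbol y}_t\ge W_{t+1}-e_t\qquad\text{for }t<n.$$
Thus $J_t(\boldsymbol y)\le J_{t+1}(\boldsymbol p)\le\eta_{t+1}(\boldsymbol p)$, and
$$\Gamma_t(\boldsymbol y)\ge\eta_t(\boldsymbol y)-\eta_{t+1}(\boldsymbol p)\ge0\qquad\text{for }t<n. \tag{14}$$
Also $J_n(\boldsymbol y)=-e_n\le0$. So $\boldsymbol y$ is underpriced, and Proposition 2 gives $\boldsymbol y\le\boldsymbol p$. That is, $p_1\ge\dots\ge p_n\ge s$.

Write $\eta_1(x)$ for the inverse hazard rate of $f_1$ at $x$, which is nonincreasing. Every margin is at most $p_1-s$. By (7),
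$$p_1\le s+\frac{\kappa}{1-\rho}+\rho(p_1-s)+\eta_1(s).$$
We may therefore take $B=s+\big(\kappa/(1-\rho)+\eta_1(s)\big)/(1-\rho)$.

(ii) Here each $C_t$ is a constant. The numbers $u_t=z_t+C_t$ are bounded uniformly in $T$ and $g$. By (i), the caps are slack outside the last $\lceil B/s\rceil$ offers. At a slack cap, $p_t-\eta_1(p_t)=u_t$, so $p_t$ maximizes $\mathrm P(V_1\ge x)(x-u_t)$ over $x$. Whenever the cap at $t+1$ is slack, it follows that
$$u_t=(1-\rho)s+\kappa-g+\rho\max_x\big\{\mathrm P(V_1\ge x)\,x+\mathrm P(V_1<x)\,u_{t+1}\big\}.$$
This recursion is a $\rho$-contraction, so $|u_1-u_2|=O(\rho^T)$. Since $x-\eta_1(x)$ has slope at least one, $p_1-p_2\le|u_1-u_2|$ for large $T$.

(iii) Write $\eta_2(x,x')$ for $\eta_2$ at the first two prices $(x,x')$. The density of $V_2$ is $\mu_2+\nu$, where $\nu$ is the contribution of the event $\{V_1\ge x\}$. Since $a>0$ and $f$ is strictly log-concave, inequality (10) is strict. Hence $\nu/\mu_2$ is strictly increasing.

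It follows that $\eta_2(x,x')$ is strictly smaller than the inverse hazard rate of $V_2$ at $x'$, which is at most $\eta_1(x')$. By compactness,
$$\beta:=\min_{x,x'\in[s,B]}\big\{\eta_1(x')-\eta_2(x,x')\big\}>0.$$
By (14), $\Gamma_1(\boldsymbol y)\ge\beta$.

Now vary only the first price $x$ of $\boldsymbol y$, so that $\Gamma_1=\eta_1(x)-x+z_1+C_1^{\boldsymbol y}(x)$. Since $|W_2^{\boldsymbol y}|\le B+\kappa/(1-\rho)$, the derivative of $C_1^{\boldsymbol y}$ is at most $\big(B+\kappa/(1-\rho)\big)\|f'\|_1$ in absolute value. So $\Gamma_1$ has a Lipschitz constant $L_0>0$ on $[s,B+1]$ that does not depend on $T$ or $g$.

Let $\delta_0=\min\{1,\beta/L_0\}$, and take $T$ large enough that $\bar p_1\ge B+1$. By Claim 3, raising $y_1=p_2$ by $\delta_0$ leaves the path underpriced. Proposition 2 then gives $p_1\ge p_2+\delta_0$.

Finally, a concave path would satisfy $p_n\le B-(n-1)\delta_0$. For large $T$, this contradicts $p_n\ge s$. □
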